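\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dx}{\Delta x}
\DeclareMathOperator{\osc}{osc}

\title{Explicit Stabilised Methods for Faster Solution of\\
Uniformly Elliptic Bellman and Isaacs Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a grid of size $\dx$, the explicit Euler method needs of the order of $\dx^{-2}$ steps to advance a parabolic problem by one unit of time. This paper proves that an explicit Runge--Kutta method with fixed coefficients lowers this exponent for all autonomous, uniformly elliptic, monotone difference schemes with a fixed stencil, on the whole space or on a domain with an exterior density condition. The scheme may be nonconvex and nonsmooth, with arbitrarily rough coefficients. From any bounded initial value, $O(\dx^{-2+2\gamma})$ evaluations reproduce the Euler iterate in the maximum norm, up to $O(\dx^{2\gamma})$ times the size of the trajectory. Here $\gamma>0$ is small and depends on the dimension, the stencil and the structural constants. With a positive discount or a bounded domain, the same cost halves the distance to the discrete steady state, which is a global acceleration of value iteration. The proof combines a general theorem on nonexpansive maps with the Krylov--Safonov estimate. Lower bounds are also given for all methods that stay in the span of their evaluations. For rough linear schemes on the whole space in dimension at least two, such methods cannot attain the Chebyshev cost $O(\dx^{-1})$ when the two ellipticity constants differ, and no exponent below two is valid for all stencils and ellipticity constants.

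\medskip\noindent
\textbf{Keywords} Runge--Kutta methods $\cdot$ Fully nonlinear equations $\cdot$ Value iteration $\cdot$ Acceleration

\noindent
\textbf{Mathematics Subject Classification} 65L20 $\cdot$ 65M12 $\cdot$ 65N22 $\cdot$ 90C39
\end{abstract}

\section{Introduction}

Many problems in stochastic control, game theory and nonlinear diffusion become, after discretisation in space, a large system of equations
\begin{equation}\label{eq:main}
G(u)=0
\end{equation}
for a function $u$ on a grid of size $\dx$. In this work, $G$ is a monotone discretisation of a uniformly elliptic operator, such as the Isaacs operator
\begin{equation}\label{eq:isaacs}
\inf_{\alpha}\sup_{\beta}\big\{\operatorname{tr}(A^{\alpha\beta}(x)\nabla^2u)+b^{\alpha\beta}(x)\cdot\nabla u-c^{\alpha\beta}(x)u+f^{\alpha\beta}(x)\big\}.
\end{equation}
The solutions of \eqref{eq:main} are the steady states of the flow
\begin{equation}\label{eq:flow}
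\frac{du}{dt}=G(u),
\end{equation}
which is itself of interest in problems with a finite time horizon. The simplest algorithm for both \eqref{eq:main} and \eqref{eq:flow} is the explicit Euler method
\begin{equation}\label{eq:euler}
u_{k+1}=Tu_k,\qquad Tu=u+hG(u),
\end{equation}
known in dynamic programming as \emph{value iteration} \cite{KD01,Ob06}. It needs no smoothness and converges from any initial value. Its stability, however, requires $h=O(\dx^2)$, so that one unit of time costs of the order of $\dx^{-2}$ evaluations of $G$. An implicit method lifts this restriction at the price of solving a system like \eqref{eq:main} in every step.

For symmetric linear problems, \emph{explicit stabilised methods} reduce the cost to $O(\dx^{-1})$ by means of Chebyshev polynomials \cite{HW96,VHS90}. Eftekhari, Vandereycken, Vilmart and Zygalakis \cite{EVVZ} used them to compute steady states. They proved the accelerated rate for quadratic objectives and, with a partitioned method, for small perturbations of these. They also observed it on a nonlinear elliptic problem outside their theory. This raises the question of whether explicit stabilisation provably gains anything when the stiff term itself is nonlinear and does not come from a potential. For \eqref{eq:isaacs}, the usual tools are missing. There is no energy, and the linearisations are not symmetric, do not commute, and jump from one stage to the next.

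\paragraph{Contributions.}
We show that there is always a polynomial gain under uniform ellipticity, and that it is in general smaller than for symmetric problems.
\begin{itemize}
\item Let $T$ be a nonexpansive map on a normed space, and suppose that products of its linearisations satisfy a H\"older estimate in time. Then $M$ iterations of $T$ can be approximated with $O(M^{1-\gamma})$ evaluations and relative error $O(M^{-\gamma})$, for some $\gamma>0$ (Theorem~\ref{thm:abstract}).
\item The hypothesis holds for all autonomous uniformly elliptic schemes with a fixed stencil, on domains with an exterior density condition. A fixed time interval therefore costs $O(\dx^{-2+2\gamma})$ evaluations. With a positive discount or a bounded domain, \eqref{eq:main} is solved to relative accuracy $\varepsilon$ with $O(\dx^{-2+2\gamma}\log(1/\varepsilon))$ evaluations, from any initial value (Theorem~\ref{thm:pde}).
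\item On the whole space in dimension at least two, and with rough coefficients, the best exponent of $\dx^{-1}$ for methods that stay in the span of their evaluations exceeds one as soon as the ellipticity constants differ. It can be arbitrarily close to two (Theorem~\ref{thm:lower}). For nearly isotropic nearest-neighbour schemes with no drift and a constant discount, it is close to one (Proposition~\ref{prp:near}).
\end{itemize}

The integrator is the telescopic projective method of Gear and Kevrekidis \cite{GK03}, preceded by some Euler steps. What is new is its nonlinear analysis. Recent convergence and stability results for explicit stabilised methods concern linear problems \cite{AVZ26} or equations with a linear leading term \cite{TAB26}. Global acceleration of nonlinear problems is known for convex potentials \cite{Ne04} and for strongly monotone operators given with a decomposition into a gradient and a remainder \cite{LRY26}, while conditions on the spectrum of the Jacobian give local results \cite{ASM20}. In dynamic programming, accelerated rates have been proved for affine problems, under reversibility \cite{GG23} or spectral conditions \cite{AGQS22}. Anchoring improves the decay of the Bellman residual \cite{LR23}, but for general Markov decision processes no method in the span of its evaluations improves the geometric rate of value iteration \cite{GG23}. To our knowledge, no explicit Runge--Kutta or momentum method was known to reduce the exponent two for the class \eqref{eq:isaacs}. We make no comparison with policy iteration or multigrid, which use more than evaluations of $G$ and their linear combinations.

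Section~\ref{sec:method} describes the method, which is summarised in Algorithm~\ref{alg:main}. Section~\ref{sec:abstract} gives the general result, and Section~\ref{sec:pde} applies it to elliptic schemes. Section~\ref{sec:limits} studies how much can be gained. We close with some open questions, and all proofs are in the appendix.

\section{Explicit stabilised extrapolation}\label{sec:method}

Consider first the test equation $du/dt=\zeta u$ with $\zeta\in\mathbb{C}$. A Runge--Kutta step multiplies $u$ by a polynomial in $\zeta$, which for \eqref{eq:euler} is $R_0=1+h\zeta$. Chebyshev methods keep this polynomial bounded on as long a real interval as possible. This is too narrow a target here, since the linearisations of \eqref{eq:isaacs} can have nonreal eigenvalues at every scale.

A more modest way to save work is to take $K$ steps and obtain one more by linear extrapolation. Repeating this construction gives
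\begin{equation}\label{eq:phi}
\Phi_0=T,\qquad \Phi_{j+1}(u)=2\Phi_j^{K}(u)-\Phi_j^{K-1}(u),
\end{equation}
where powers denote composition \cite{GK03}. The map $\Phi_j$ is an explicit Runge--Kutta method with $K^j$ stages and step size $(K+1)^jh$, and it needs storage for $O(j+1)$ vectors. Its stability polynomials satisfy $R_{j+1}=R_j^{K-1}(2R_j-1)$. Each level saves only a factor $1+1/K$, but a logarithmic number of levels saves a power of the stiffness.

The negative weight in \eqref{eq:phi} destroys the maximum principle, so the stability of $\Phi_j$ on nonlinear problems has to come from elsewhere. It will come from the smoothing effect of the flow. For this reason Algorithm~\ref{alg:main} begins with plain Euler steps, which smooth the initial value. The whole algorithm is one step, of size $Mh$, of an explicit Runge--Kutta method whose coefficients depend only on $K$ and $M$.

\begin{algorithm}
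\caption{Stabilised approximation of $M$ Euler steps}\label{alg:main}
\textbf{Input:} The map $T$, integers $K\ge3$ and $M\ge1$, and an initial value $u$.

\smallskip
\textbf{Body:}
\begin{itemize}
\item Let $j\ge0$ be the smallest integer with $2^{j/2}(K+1)^{2j}\ge M$, and set
\[
t=(K+1)^{2j},\qquad q=\max\{0,\lfloor M/t\rfloor-1\},\qquad m=M-qt.
\]
\item Starting from $u$, take $m$ steps of $T$.
\item Continue with $q(K+1)^j$ steps of the map $\Phi_j$ in \eqref{eq:phi}.
\end{itemize}
\textbf{Output:} The resulting approximation $\Psi_M(u)$ of $T^Mu$.
\end{algorithm}

\section{Nonexpansive maps with regular linearisations}\label{sec:abstract}

Let $X$ be a normed space. For a set $\cP$ of linear operators on $X$, write $\cP^k$ for the set of products of $k$ of its elements, with $\cP^0=\{I\}$.

\begin{definition}\label{def:regular}
Let $C_0\ge2$, $0<\sigma\le1$ and $M\ge1$. A map $T\colon X\to X$ is \emph{$(C_0,\sigma,M)$-regular} if there is a set $\cP$ of linear operators of norm at most one with two properties. First, for all $u,v\in X$ there is $P\in\cP$ with $Tu-Tv=P(u-v)$. Second,
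\begin{equation}\label{eq:regular}
\|(\Pi-I)\Pi'\|\le C_0\,(k/k')^{\sigma}\qquad\text{for }\Pi\in\cP^k,\ \Pi'\in\cP^{k'},\ 1\le k\le k'\le M.
\end{equation}
\end{definition}

In words, solutions of the linearised recursion are H\"older continuous in time, however the linearisation switches between steps. For a single operator and $\sigma=1$, \eqref{eq:regular} is the Ritt condition $\|(P-I)P^k\|=O(1/k)$, the discrete counterpart of analyticity of a semigroup; see \cite{Nev93}. The following result is proved in the appendix.

\begin{theorem}\label{thm:abstract}
Given $C_0$ and $\sigma$, there are an integer $K\ge3$ and constants $C,\gamma>0$ with the following property. For every $M$, every $(C_0,\sigma,M)$-regular map $T$ and every $u\in X$, Algorithm~\ref{alg:main} uses at most $CM^{1-\gamma}$ evaluations of $T$, and
\begin{equation}\label{eq:abstract}
\|\Psi_M(u)-T^Mu\|\le CM^{-\gamma}\max_{k\le M}\|T^ku-u\|.
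\end{equation}
\end{theorem}

No inner product is needed, $T$ need not be differentiable, and $u$ need not be close to a fixed point. The theorem does not assert that $\Psi_M$ is nonexpansive.

The difficulty is that \eqref{eq:phi} has of the order of $\log M$ levels, so the analysis cannot lose even a small fixed factor per level. Two observations avoid this loss. An extrapolation error is a difference of smoothed solutions, so it is itself smooth and hardly disturbs the faster levels. Moreover, those levels are exact on uniform motion, so their errors depend only on the roughness of the velocity. Once both effects are measured in a suitable seminorm, the relative error inherited from the lower levels is halved at each new level.

\section{Uniformly elliptic schemes}\label{sec:pde}

Let $\Omega\subset\R^d$, and let $X$ be the space of bounded real functions on $\Omega\cap\dx\,\Z^d$ with the maximum norm. These functions are extended by zero to the rest of the grid, and nonzero boundary values are absorbed into $G$. Fix a finite stencil $E\subset\Z^d\setminus\{0\}$ that contains the unit vectors $e_1,\dots,e_d$, and write
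\[
D_e^2w(x)=\frac{w(x+\dx\,e)-2w(x)+w(x-\dx\,e)}{\dx^2},\qquad
D_zw(x)=\frac{w(x+\dx\,z)-w(x)}{\dx}.
\]
We call $G\colon X\to X$ \emph{uniformly elliptic}, with constants $0<\lambda\le\Lambda$ and $B\ge0$, if for all $u,v\in X$ the difference $w=u-v$ satisfies
\begin{equation}\label{eq:elliptic}
G(u)-G(v)=\sum_{e\in E}a_eD_e^2w+\sum_{z=\pm e_1,\dots,\pm e_d}b_zD_zw-cw,
\end{equation}
where the coefficients may depend in any way on $x$, $u$ and $v$, subject to
\begin{equation}\label{eq:coeff}
0\le a_e\le\Lambda,\qquad a_{e_1},\dots,a_{e_d}\ge\lambda,\qquad |b_z|\le B,\qquad 0\le c\le B.
\end{equation}
We use the Euler step size
\begin{equation}\label{eq:cfl}
h=\dx^2/L,\qquad L=4|E|\Lambda+(4d+2)B.
\end{equation}
Finally, $\Omega$ has \emph{exterior density} $\vartheta>0$ if, for every grid point $\xi\notin\Omega$ and every $0<\rho\le1$, at least a fraction $\vartheta$ of the grid points with $|x-\xi|_\infty\le\rho$ lie outside $\Omega$. This holds uniformly in $\dx$ for $\R^d$, for open convex sets and for bounded Lipschitz domains. Periodic problems are included in the case $\Omega=\R^d$.

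\begin{theorem}\label{thm:pde}
Fix $d,E,\lambda,\Lambda,B,\vartheta$ and a time $t_*>0$. There are $K\ge3$ and $C,\gamma,\dx_0>0$, depending only on these data, such that the following holds for all $\dx\le\dx_0$, all $\Omega$ with exterior density $\vartheta$ and all uniformly elliptic $G$. Let $h$ be given by \eqref{eq:cfl} and let $M=\lceil t_*/h\rceil$.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg:main} uses at most $C\dx^{-2+2\gamma}$ evaluations of $G$, and for all $u\in X$,
\[
\|\Psi_M(u)-T^Mu\|_\infty\le C\dx^{2\gamma}\max_{k\le M}\|T^ku-u\|_\infty .
\]
\item[(b)] Suppose also that $c\ge\ell>0$ in \eqref{eq:elliptic}, or that $\Omega$ has diameter at most $D$. Let $t_*$ be large enough and $\dx_0$ small enough, in terms of the other data and of $\ell$ or $D$. Then $G$ has a unique zero $u_*$, and for all $u\in X$,
\[
\|\Psi_M(u)-u_*\|_\infty\le\tfrac12\|u-u_*\|_\infty .
\]
\end{itemize}
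\end{theorem}

For these schemes, \eqref{eq:regular} is a discrete form of the H\"older estimate of Krylov and Safonov \cite{KS80}. Discrete versions of their theory are due to Lawler \cite{La91} and to Kuo and Trudinger \cite{KT98}. We need one for explicit steps, with time-dependent coefficients, drift and a boundary, and we include a proof for completeness.

\paragraph{Bellman and Isaacs equations.}
Suppose that the matrices $A^{\alpha\beta}(x)$ in \eqref{eq:isaacs} have eigenvalues in a fixed compact subset of $(0,\infty)$, that the other coefficients and the boundary values are bounded, and that $c^{\alpha\beta}\ge0$. There is then a fixed stencil for which $A^{\alpha\beta}=\sum_ea_e^{\alpha\beta}ee^T$ with coefficients as in \eqref{eq:coeff}; see \cite{MW53,KT92}. Replacing derivatives by differences gives
\[
G(u)=\inf_\alpha\sup_\beta\{\mathcal L^{\alpha\beta}\bar u+f^{\alpha\beta}\},
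\]
where $\mathcal L^{\alpha\beta}$ has the form \eqref{eq:elliptic} and $\bar u$ extends $u$ by the boundary values. At each point, $G(u)-G(v)$ lies between the infimum and the supremum of $\mathcal L^{\alpha\beta}(u-v)$. Since \eqref{eq:coeff} defines a compact convex set of coefficients, $G$ is uniformly elliptic. For bounded initial data, the Euler iterates up to time $t_*$ are bounded uniformly in $\dx$. Hence, whenever the Euler scheme converges to the viscosity solution \cite{BS91}, so does Algorithm~\ref{alg:main}, with an additional error $O(\dx^{2\gamma})$.

\paragraph{Value iteration.}
In this example, $T$ is the dynamic programming operator of a stochastic game on the grid. For a fixed discount rate $c=\ell$, the effective horizon is $\kappa=1/(h\ell)$, and value iteration needs of the order of $\kappa\log(1/\varepsilon)$ steps. By Theorem~\ref{thm:pde}(b), $O(\kappa^{1-\gamma}\log(1/\varepsilon))$ evaluations of the same operator suffice.

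\section{Limits of the acceleration}\label{sec:limits}

The exponent $\gamma$ produced by the proof is very small. We now show that the gain must indeed depend on the class of schemes, and that the Chebyshev cost is out of reach. A \emph{span method} is any sequence with
\[
u_k\in u_0+\operatorname{span}\{G(u_0),\dots,G(u_{k-1})\}.
\]
Its coefficients may depend on the problem in any way. This covers the stages of all explicit Runge--Kutta methods, as well as momentum methods, Anderson acceleration and unpreconditioned Krylov methods. Throughout this section we consider the model class
\begin{equation}\label{eq:model}
\Omega=\R^d,\qquad b_z=0,\qquad c=1.
\end{equation}
We say that $(E,\lambda,\Lambda)$ \emph{forces the exponent} $\beta$ if there is a constant $C$ such that, for every $\dx\le1$, there are a linear uniformly elliptic $G$ in this class and an initial value $u_0\ne u_*$ for which every span method satisfies
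\[
\|u_s-u_*\|_\infty\ge\exp(-Cs\,\dx^{\beta})\,\|u_0-u_*\|_\infty\qquad\text{for all }s\ge0.
\]

\begin{theorem}\label{thm:lower}
Let $d\ge2$.
\begin{itemize}
\item[(a)] Every $(E,\lambda,\Lambda)$ with $\lambda<\Lambda$ forces some exponent $\beta>1$.
\item[(b)] Every exponent $\beta<2$ is forced by some $(E,\lambda,\Lambda)$.
\end{itemize}
\end{theorem}

The coefficients in these examples vary on many scales, down to a fixed multiple of $\dx$, so the theorem makes no claim about a fixed equation with smooth coefficients. The passage from complex eigenvalues to a lower bound is classical potential theory; see \cite{Nev93}, and \cite{VG26} for a recent use. The work lies in producing such eigenvalues with a pure diffusion.

Together, Theorems~\ref{thm:pde} and~\ref{thm:lower} place the optimal exponent of span methods for \eqref{eq:model} strictly between one and two whenever $d\ge2$ and $\lambda<\Lambda$. Its supremum over all classes is two. The next result shows that its infimum is one.

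\begin{prop}\label{prp:near}
Let $E=\{e_1,\dots,e_d\}$ and $\beta>1$. If $\Lambda/\lambda$ is close enough to one, in terms of $d$ and $\beta$, there is an explicit Runge--Kutta method with $O(\dx^{-\beta})$ stages that halves $\|u-u_*\|_\infty$ for every $u$ and every, possibly nonlinear, uniformly elliptic $G$ in the class \eqref{eq:model}.
\end{prop}

This complement combines three known ideas: a Cordes-type comparison with the Laplacian (see \cite{SS14}), fractional convolution weights \cite{Lu86}, and a frequency-domain bound for relative errors (see \cite{Ga22}).

\section{Conclusion}

We have shown that a H\"older estimate for the linearised recursion is enough to accelerate a nonlinear iteration by a polynomial factor, with no potential, convexity or smoothness. The Krylov--Safonov theory supplies this estimate for uniformly elliptic schemes, and the lower bounds show that the gain cannot be uniform over all such schemes.

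The results are asymptotic. We have not optimised $K$ or tested the method numerically, and the proof does not give a practical value of $K$. The exact optimal exponent for a given class remains open, as does the question of whether it is the same for linear and nonlinear schemes. It would also be interesting to know whether the cost $\dx^{-1-o(1)}$ is attainable for a fixed Bellman equation with smooth coefficients, and whether any polynomial gain survives for obstacle problems.

\appendix
\section{Proof of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
Let $F(u)=Tu-u$. By Definition~\ref{def:regular}, $T^ku-T^kw=\Pi(u-w)$ for some $\Pi\in\cP^k$. Applying this to the pair $Tu,u$ gives $F(T^ku)=\Pi F(u)$ for some $\Pi\in\cP^k$. Define the seminorm
\[
[v]=\sup\big\{k^{-\sigma}\|(\Pi-I)\Pi'v\|\ :\ \Pi\in\cP^k,\ \Pi'\in\cP^{k'},\ k\ge1,\ k'\ge0\big\}\le2\|v\|.
\]
For $\Pi\in\cP^k$ we have
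\begin{equation}\label{eq:semi}
[\Pi v]\le[v],\qquad\|\Pi v-v\|\le k^\sigma[v],\qquad[\Pi v]\le C_0k^{-\sigma}\|v\|\quad(1\le k\le M).
\end{equation}
The first two bounds are immediate. For the third, apply \eqref{eq:regular} to the leftmost $k$ factors of $\Pi'\Pi$, noting that \eqref{eq:regular} also holds for $k>k'$ because $C_0\ge2$.

We measure errors and states at the time scale $t$ by
\[
|v|_t=\max\{t^{-\sigma}\|v\|,[v]\},\qquad N_t(u)=\inf_{w\in X}\big\{t[F(w)]+[u-w]\big\}.
\]
Clearly $N_t$ is nondecreasing in $t$, $N_t(u)\le t[F(u)]$, and $N_t(u+v)\le N_t(u)+[v]$. Call a map $\Phi$ \emph{$(t,\eta)$-accurate} if
\[
|\Phi(u)-T^tu|_t\le\eta N_t(u)\qquad\text{for all }u\in X.
\]
For such a map and any $u_0$, put
\[
u_i=\Phi^i(u_0),\quad z_i=T^{it}u_0,\quad v_i=u_i-z_i,\quad n_i=N_t(u_i),\quad S_i=\sum_{r<i}n_r .
\]
With $\xi_i=\Phi(u_i)-T^tu_i$ we have $v_{i+1}=\Pi_iv_i+\xi_i$ for some $\Pi_i\in\cP^t$, and hence
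\begin{equation}\label{eq:duhamel}
v_i=\sum_{r<i}\Pi_{i,r}\xi_r,\qquad\Pi_{i,r}\in\cP^{(i-1-r)t},\qquad|\xi_r|_t\le\eta n_r .
\end{equation}
Therefore
\begin{equation}\label{eq:gronwall}
|v_i|_t\le\eta S_i,\qquad n_i\le N_t(z_i)+\eta S_i,\qquad S_i\le e^{\eta i}\sum_{r<i}N_t(z_r),
\end{equation}
where the last bound follows from $S_{i+1}\le(1+\eta)S_i+N_t(z_i)$.

Take $C_1$ from Lemma~\ref{lem:velocity} and $K,\eta_*$ from Lemma~\ref{lem:level} below, and set
\[
\gamma=\frac{\log(1+1/K)}{\log(\sqrt2\,(K+1)^2)} .
\]
Let $j,t,q,m$ be as in Algorithm~\ref{alg:main}. The choice of $j$ and $K\ge3$ give
\[
2^{-j/2}\le\Big(\frac K{K+1}\Big)^j\le M^{-\gamma},\qquad q\le2^{j/2},\qquad t\le\sqrt2\,(K+1)^2\,2^{-j/2}M .
\]
Since $m<2t$, the number of evaluations is at most $2t+M(K/(K+1))^j\le CM^{1-\gamma}$.

If $q=0$, the output is exact. Otherwise $t\le m\le M$. The map $\Phi_0=T$ is $(1,0)$-accurate, so Lemma~\ref{lem:level}(b), used $j$ times, shows that $\Phi_j$ is $((K+1)^j,\eta_*)$-accurate. Lemma~\ref{lem:level}(a), used $j$ times, then shows that $\Phi=\Phi_j^{(K+1)^j}$ is $(t,\eta)$-accurate with $\eta=2^{-j}\eta_*$. Apply \eqref{eq:gronwall} to this map with $u_0=T^mu$, and let $R=\max_{k\le M}\|T^ku-u\|$. By \eqref{eq:semi} and Lemma~\ref{lem:velocity},
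\[
N_t(z_i)\le t[F(z_i)]\le t[F(T^tu)]\le C_1Rt^{-\sigma}.
\]
Thus $\|\Psi_M(u)-T^Mu\|=\|v_q\|\le C_1\eta q\,e^{\eta q}R$. As $\eta q\le\eta_*2^{-j/2}\le\eta_*M^{-\gamma}$, this proves \eqref{eq:abstract}.
\end{proof}

\begin{lemma}\label{lem:velocity}
There is $C_1\ge1$, depending only on $C_0$ and $\sigma$, such that for $u\in X$ and $1\le k\le M$,
\[
[F(T^ku)]\le\frac{C_1N_k(u)}{k},\qquad[F(T^ku)]\le\frac{C_1R}{k^{1+\sigma}},\qquad\text{where }R=\max_{i\le M}\|T^iu-u\| .
\]
\end{lemma}

\begin{proof}
For any $u'\in X$ and $m\ge1$ we have $T^mu'-u'=\sum_{i<m}F(T^iu')$, so \eqref{eq:semi} gives
\begin{equation}\label{eq:mean}
\|F(u')-(T^mu'-u')/m\|\le m^\sigma[F(u')].
\end{equation}
Also $\|(T^mu'-u')-(T^mw'-w')\|\le m^\sigma[u'-w']$, and therefore
\begin{equation}\label{eq:interp}
\|F(u')-F(w')\|\le m^\sigma\big([F(u')]+[F(w')]+[u'-w']/m\big).
\end{equation}
Define $\theta\in(0,1/2)$ by $C_0(2\theta)^\sigma=1/18$, and let $C_1=8/\theta^2$. Fix $w\in X$ and write $V=[F(w)]$, $W=[u-w]$ and $y_k=[F(T^ku)]$. We show by induction on $k$ that
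\begin{equation}\label{eq:claim}
y_k\le C_1(V+W/k),\qquad y_k\le C_1Rk^{-1-\sigma}.
\end{equation}
For $k<2/\theta$, this follows from $y_k\le y_0\le\min\{V+2W,\,2R\}$.

For larger $k$, let $a=\lfloor k/2\rfloor\ge k/3$ and $m=\lfloor\theta k\rfloor\ge\theta k/2$, so that $C_0(m/(k-a))^\sigma\le1/18$. For some $\Pi\in\cP^{k-a}$,
\[
F(T^ku)=\Pi F(T^au)=\Pi F(T^aw)+\Pi\big(F(T^au)-F(T^aw)\big).
\]
By \eqref{eq:semi}, \eqref{eq:interp} and the induction hypothesis,
\[
y_k\le V+\frac1{18}\Big(y_a+V+\frac Wm\Big)\le\frac{19+C_1}{18}\,V+\Big(\frac{C_1}6+\frac1{9\theta}\Big)\frac Wk\le C_1\Big(V+\frac Wk\Big).
\]
Similarly, \eqref{eq:mean} and $\|T^{a+m}u-T^au\|\le R$ give
\[
y_k\le C_0(k-a)^{-\sigma}\|F(T^au)\|\le\frac1{18}\big(y_a+Rm^{-1-\sigma}\big)\le\Big(\frac{C_1}2+\frac2{9\theta^2}\Big)Rk^{-1-\sigma}.
\]
This proves \eqref{eq:claim}, and taking the infimum over $w$ completes the proof.
\end{proof}

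\begin{lemma}\label{lem:level}
There are $K\ge3$ and $\eta_*>0$, depending only on $C_0$ and $\sigma$, with the following property. If $\Phi$ is $(t,\eta)$-accurate with $\eta\le\eta_*$, and $t'=(K+1)t\le M$, then
\begin{itemize}
\item[(a)] $\Phi^{K+1}$ is $(t',\eta/2)$-accurate;
\item[(b)] $2\Phi^K-\Phi^{K-1}$ is $(t',\eta_*)$-accurate.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\eta_*=4C_1/(K-1)$, so that $\eta(K+1)\le8C_1$. In this proof, $C$ depends only on $C_0$ and $\sigma$, and in particular not on $K$. We use the notation of \eqref{eq:duhamel} and put $N=N_{t'}(u_0)$. By Lemma~\ref{lem:velocity},
\begin{equation}\label{eq:zi}
t[F(z_i)]\le C_1N/i,\qquad1\le i\le K.
\end{equation}
Together with $N_t(z_0)\le N$, this gives $N_t(z_i)\le2C_1N/(i+1)$ for $0\le i\le K$. The third bound in \eqref{eq:gronwall} now yields $S_{K+1}\le CN\log K$, and the second yields
\[
n_i\le\frac{CN\log K}{i+1},\qquad0\le i\le K.
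\]
Let $i\in\{K-1,K,K+1\}$. The first bound in \eqref{eq:gronwall} gives
\[
(t')^{-\sigma}\|v_i\|\le C\eta NK^{-\sigma}\log K .
\]
For the seminorm, \eqref{eq:semi} gives $[\Pi_{i,r}\xi_r]\le2C_0(i-r)^{-\sigma}\eta n_r$. Here we use its first bound for $r=i-1$ and its third for $r<i-1$. Moreover,
\[
\sum_{r<i}\frac{(i-r)^{-\sigma}}{r+1}\le i^{1-\sigma}\sum_{r<i}\frac1{(i-r)(r+1)}\le2i^{-\sigma}(1+\log i).
\]
Hence $[v_i]\le C\eta NK^{-\sigma}\log^2K$. We fix $K$ so large that these estimates imply
\[
|v_i|_{t'}\le\eta N/6,\qquad i=K-1,K,K+1.
\]
The case $i=K+1$ proves (a).

For (b), the error is $2v_K-v_{K-1}-\rho$, where
\[
\rho=z_{K+1}-2z_K+z_{K-1}=(\Pi-I)(z_K-z_{K-1})\qquad\text{for some }\Pi\in\cP^t .
\]
By \eqref{eq:semi} and \eqref{eq:zi},
\[
|\rho|_{t'}\le2[z_K-z_{K-1}]\le2t[F(z_{K-1})]\le\frac{2C_1N}{K-1}=\frac{\eta_*N}2 .
\]
The total error is thus at most $(\eta+\eta_*)N/2\le\eta_*N$.
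\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pde}]
Assume that $\dx\le1$ and $B\dx\le\lambda/2$. Let $\cP$ consist of all operators $P=I+h\mathcal L$ on $X$, where $\mathcal L$ has the form \eqref{eq:elliptic}--\eqref{eq:coeff}. By \eqref{eq:cfl}, $P$ has nonnegative entries and row sums at most one. Let $P^\circ=P+hc$. In grid units,
\[
P^\circ w(x)=\sum_zp(x,z)\,w(x+z),
\]
where $p(x,\cdot)$ is a probability vector on $\{0\}\cup E\cup(-E)$ such that, with $\mu=\lambda/(2L)$,
\begin{equation}\label{eq:kernel}
p(x,z)\ge\mu\quad\text{for }z=0,\pm e_1,\dots,\pm e_d,\qquad\Big|\sum_zp(x,z)\,z\Big|\le\dx .
\end{equation}
Outside $\Omega$, we define $p$ in any way that respects \eqref{eq:kernel}.

Let $\Pi\in\cP^k$ and $\Pi'\in\cP^{k'}$ with $1\le k\le k'\le M$. Put $m=\lceil\sqrt{kk'}\rceil$, so that $k\le m\le k'$ and $m\le2M\sqrt{k/k'}$. If $k/k'$ is below a suitable constant, then $k+m\le\dx^{-2}$. Discard all but the leftmost $m$ factors of $\Pi'$, and replace each remaining factor $P$ of $\Pi$ and $\Pi'$ by $P^\circ$. Lemma~\ref{lem:holder} below gives
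\[
\|(\Pi-I)\Pi'\|\le C(k/m)^\alpha+Bh(k+2m)\le C(k/k')^{\alpha/2}.
\]
For larger $k/k'$, the final bound is trivial. Hence $T$ is $(C_0,\alpha/2,M)$-regular, with constants that depend only on the data, and (a) follows from Theorem~\ref{thm:abstract}.

For (b), we first arrange that $\|T^Mu-T^Mv\|\le\frac14\|u-v\|$. If $c\ge\ell$, the operators that occur have norm at most $1-h\ell$, and $t_*\ge(\log4)/\ell$ suffices. Otherwise, fix $\bar x\in\Omega$ and let $\chi(x)=e^{\omega(x_1-\bar x_1)}$ with $\omega=(4B+1)/\lambda$. For $\omega\dx\le1$, one step of the walk with kernel $p$ from a point of $\Omega$ increases the mean of $\chi$ by at least
\[
h(\lambda\omega^2-4B\omega)\chi\ge h\omega e^{-\omega D}.
\]
Since $\chi$ is bounded within one step of $\Omega$, the mean number of steps before leaving $\Omega$ is at most $C'/h$ for any sequence of kernels, with $C'$ independent of $t_*$. As $0\le P\le P^\circ$ entrywise, Markov's inequality gives $\|\Pi\|\le C'/(hM)$ for $\Pi\in\cP^M$. Thus $t_*\ge4C'$ suffices.

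It follows that $T$ has a unique fixed point $u_*$. Since $\|T^ku-u\|\le2\|u-u_*\|$, part (a) gives
\[
\|\Psi_M(u)-u_*\|\le\big(\tfrac14+2C\dx^{2\gamma}\big)\|u-u_*\|,
\]
which proves (b) for small $\dx$.
\end{proof}

\begin{lemma}\label{lem:holder}
Work in grid units, and let $p_k$, $k\ge0$, be kernels satisfying \eqref{eq:kernel}. Suppose that $\Omega$ has exterior density $\vartheta$, that $w_k$ vanishes outside $\Omega$, and that $w_{k+1}(x)=\sum_zp_k(x,z)w_k(x+z)$ inside $\Omega$. Then
\[
\|w_{k+m}-w_m\|_\infty\le C(k/m)^\alpha\|w_0\|_\infty\qquad\text{for }1\le k\le m,\quad k+m\le\dx^{-2},
\]
where $C$ and $\alpha\in(0,1]$ depend only on $d,E,\mu$ and $\vartheta$.
\end{lemma}

\begin{proof}
We follow the strategy of \cite{KS80}, with sliding paraboloids as in \cite{Sa07} and stacked cubes as in \cite{IS13}. A \emph{supersolution} is a sequence $u_k\colon\Z^d\to[0,\infty)$ with $u_{k+1}(x)\ge\sum_zp_k(x,z)u_k(x+z)$ everywhere. The \emph{cube} of integer side $r$ and base $(k_0,x_0)$ is
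\[
Q=\{k_0,\dots,k_0+r^2-1\}\times\big(x_0+\{0,\dots,r-1\}^d\big).
\]
In Steps 1--3, $u$ is a supersolution.

\smallskip
\emph{Step 1: a measure estimate.} There is $\epsilon\in(0,1/2]$ with the following property. If $2\le r\le1/\dx$ and $u\ge1$ at more than $(1-\epsilon)|Q|$ points of $Q$, then at the last time of $Q$ we have $u\ge1/4$ within distance $r/8$ of its spatial centre.

To see this, let $k_0=0$, and suppose that $u_{r^2-1}(\bar x)<1/4$ at such a point $\bar x$. For $y\in\R^d$ with $|y-\bar x|\le r/16$ and for $0<\tau\le r^2/8$, put
\[
W_k(x)=r^2u_k(x)+64|x-y|^2+\tau-k .
\]
Then $W_0>0$ and $W_{r^2-1}(\bar x)\le0$. Let $k+1$ be the first time at which $W_{k+1}(x)\le0$ for some $x$. At this point $u_{k+1}(x)<1$ and $|x-y|\le r/8$, so $(k+1,x)\in Q$. By \eqref{eq:kernel},
\[
\sum_zp_k(x,z)W_k(x+z)\le W_{k+1}(x)+1+16r\dx+64\max_{e\in E}|e|^2\le C .
\]
Since $W_k>0$, it follows that $0<W_k(x+z)\le C/\mu$ for $z=0,e_1,\dots,e_d$. Now $W_k(x+e_i)-W_k(x)$ equals $-128y_i$ plus a quantity determined by $(k,x)$. Given $(k,x)$, each $y_i$ is therefore confined to an interval of bounded length, and given also $y$, so is $\tau$. The parameters $(y,\tau)$ fill a volume proportional to $r^{d+2}=|Q|$. Hence $u<1$ on a fixed fraction of $Q$, as claimed.

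\smallskip
\emph{Step 2: spreading of positivity.} Call $Q$ \emph{dense} for a set $A$ if $|A\cap Q|>(1-\epsilon)|Q|$. For every $\Gamma\ge1$ there is $\delta(\Gamma)\in(0,1)$ such that, if $r\le1/\dx$ and $Q$ is dense for $\{u\ge1\}$, then
\begin{equation}\label{eq:spread}
u_k(x)\ge\delta(\Gamma)\quad\text{whenever}\quad(d+2)r^2+|x-x_0|_1\le k-k_0\le\Gamma r^2,\quad|x-x_0|\le\Gamma r .
\end{equation}

For bounded $r$, this follows by joining a point of $Q\cap\{u\ge1\}$ to $(k,x)$ with steps in $\{0,\pm e_i\}$, each of which has weight at least $\mu$.

For large $r$, put $\rho=r/8$ and place the origin at the centre of the ball in Step~1, at the last time of $Q$. Use the variables $y=x/\rho$ and $\tau=k/\rho^2$. The target point is $(\tau_1,\tau_1v)$, where $1\le\tau_1\le64\Gamma$ and $|v|\le8(\Gamma+\sqrt d)$. Let
\[
\psi=e^{-\omega\tau}g_+^4,\qquad g=1-|y-\tau v|^2 .
\]
The matrix $a=\sum_zp_k\,zz^T$ is bounded and at least $2\mu I$, and $b=\rho\sum_zp_k\,z$ satisfies $|b|\le1$. Hence, for $\omega$ large in terms of $\Gamma$,
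\[
e^{\omega\tau}\big(\tfrac12\operatorname{tr}(a\nabla^2\psi)+b\cdot\nabla\psi-\partial_\tau\psi\big)\ge g_+^2\big(48\mu(1-g)-C_\Gamma g+\omega g^2\big)\ge0 .
\]
The derivatives of $\psi$ up to order three are bounded, so Taylor's formula gives
\[
\psi_{k+1}(x)\le\sum_zp_k(x,z)\psi_k(x+z)+C_\Gamma\rho^{-3}.
\]
By Step~1, $4u\ge\psi$ at $\tau=0$. By induction in time, $4u\ge e^{-64\omega\Gamma}-64\Gamma C_\Gamma/\rho$ at the target point. This proves \eqref{eq:spread} for large $r$.

\smallskip
\emph{Step 3: sets of any positive density.} Let $\Gamma_0=8d+10$. For every $\nu>0$ there is $\delta>0$ such that, if $r\le1/(2\dx)$ and $u\ge1$ on at least $\nu|Q|$ points of $Q$, then
\begin{equation}\label{eq:growth}
u_k(x)\ge\delta\quad\text{whenever}\quad\Gamma_0r^2\le k-k_0\le2\Gamma_0r^2,\quad|x-x_0|_\infty\le r .
\end{equation}

Take $(k_0,x_0)=(0,0)$. A cube is \emph{dyadic} if it has side $2^l$ and base in $4^l\Z_{\ge0}\times2^l\Z^d$ for some $l\ge0$. Choose integers $H\ge2(d+2)/\epsilon$ and $J$ with $(1+\epsilon/2)^J\nu>2\cdot3^d$, and let $\theta=1/(4HJ)$. Starting from $A_0=Q\cap\{u\ge1\}$, we construct finite sets $A_i$ on which $u\ge\delta(4H)^i$.

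Suppose that every dyadic cube that is dense for $A_i$ has side less than $\theta r$. Each point of $A_i$ is itself a dense cube, and so lies in a maximal one. The parents of the maximal dense cubes are not dense, and any two of them are nested or disjoint. Their union $U$ therefore satisfies $|A_i|\le(1-\epsilon)|U|$. To each such parent $[k',k'+\tau)\times S$, associate the stack
\[
[k'+(d+2)\tau,\ k'+H\tau)\times S,
\]
and let $A_{i+1}$ be the union of the stacks. By \eqref{eq:spread}, applied to the dense child, $u\ge\delta(4H)^{i+1}$ on $A_{i+1}$.

For fixed $x$, extend each maximal time interval of $A_{i+1}$ backwards, to $H/(H-d-2)$ times its length. The extended intervals cover $U$. Hence
\[
|A_{i+1}|\ge(1-\epsilon/2)|U|\ge(1+\epsilon/2)|A_i| .
\]
Each round enlarges the region occupied by less than $2\theta r$ in every spatial direction and $4H\theta^2r^2$ in time. For $i\le J$, the sets thus remain in $[0,2r^2)\times[-r,2r)^d$, which has $2\cdot3^d|Q|$ points. By the choice of $J$, the construction must stop at some $i<J$. The set $A_i$ then has a dense cube of side $r'\ge\theta r$. Moreover $r'<2r$, because $A_i$ occupies at most $2r^2$ time levels. Applying \eqref{eq:spread} to this cube, with $\Gamma=2\Gamma_0\theta^{-2}$, gives \eqref{eq:growth}.

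\smallskip
\emph{Step 4: decay of the oscillation.} Fix $x_*$ and $k_*=k+m$, and let
\[
\cC(\rho)=\{(k',x):k_*-\rho^2\le k'\le k_*,\ |x-x_*|_\infty\le\rho\}.
\]
Let $\nu=\min\{1/2,8^{-d}\vartheta\}$, and take $\delta$ from Step~3. Let $\Gamma_1$ be a large integer, let $\Gamma_1r\le\sqrt{k_*}$, and let $Q$ be the cube of side $r$ and base
\[
\big(k_*-2\Gamma_0r^2,\ x_*-\lfloor r/2\rfloor(1,\dots,1)\big).
\]
Suppose that, within $\cC(\Gamma_1r)$, a function $v\le1$ satisfies $v_{k'+1}(x)\le\sum_zp_{k'}(x,z)v_{k'}(x+z)$, and that $A=Q\cap\{v\le0\}$ has at least $\nu|Q|$ points. We claim that
\begin{equation}\label{eq:drop}
v\le1-\delta/2\quad\text{on }\cC(r/2).
\end{equation}
Consider the walk that moves from $(k'+1,x)$ to $(k',x+z)$ with probability $p_{k'}(x,z)$. Its probability of visiting $A$ is a supersolution equal to one on $A$, and hence is at least $\delta$ on $\cC(r/2)$. The walk reaches the base time of $Q$ within $2\Gamma_0r^2$ steps. During these steps its drift is $O(r)$ and its martingale part has variance $O(r^2)$. By Doob's inequality, we can fix $\Gamma_1$ so that it leaves $\{|x-x_*|_\infty\le\Gamma_1r/2\}$ with probability at most $\delta/2$. Since $v$ is a submartingale along the walk, optional stopping gives \eqref{eq:drop}.

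Let $\rho_*\in[0,\infty]$ be the distance, in the maximum norm, from $x_*$ to the grid points outside $\Omega$. There are two cases.
\begin{itemize}
\item If $r\ge8\rho_*$, then $w$ vanishes on at least $\nu|Q|$ points of $Q$. Applying \eqref{eq:drop} to a multiple of $|w|$ shows that $\sup|w|$ drops by a fixed factor from $\cC(\Gamma_1r)$ to $\cC(r/2)$.
\item If $\Gamma_1r<\rho_*$, apply \eqref{eq:drop} to one of $\pm(2w-\sup w-\inf w)/\osc w$, with extrema taken over $\cC(\Gamma_1r)$. Then $\osc w$ drops by a fixed factor.
\end{itemize}
Now let $r$ decrease through the powers of $2\Gamma_1$. Apart from a bounded number of radii, the first case applies, followed by the second. Therefore
\[
\osc_{\cC(\rho)}w\le C(\rho^2/k_*)^\alpha\|w_0\|_\infty,\qquad1\le\rho\le\sqrt{k_*},
\]
and $\rho=\sqrt k$ gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Work in grid units and write $L_ew(x)=w(x+e)-2w(x)+w(x-e)$. Call an angle $\theta\in(0,\pi/2)$ \emph{attained} if there is $r_0>0$ such that, for every $r\in(0,r_0]$, there are coefficients satisfying \eqref{eq:coeff} and a function $\phi_r\colon\Z^d\to\mathbb C$ with
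\begin{equation}\label{eq:eigen}
-\sum_ea_eL_e\phi_r=re^{i\theta}\phi_r,\qquad\phi_r(0)=\|\phi_r\|_\infty=1 .
\end{equation}

\emph{An attained angle forces $\beta=\pi/(\pi-\theta)$.}
Take a countable dense set of pairs $(r,\zeta)$ with $0<r\le r_0$ and $|\zeta|=1$. Choose disjoint boxes in $\Z^d$, one for each pair and each integer radius. In each box, use translates of the coefficients in \eqref{eq:eigen} and of $u_0=\operatorname{Re}(\zeta\phi_r)$, with the origin at the centre. Elsewhere use $u_0=0$ and any admissible coefficients. Let $G=-\mathcal A$, where $\mathcal A=I-\dx^{-2}\sum_ea_eL_e$. Then $u_*=0$ and $\|u_0\|_\infty=1$.

A span method gives $u_s=p(\mathcal A)u_0$ for a real polynomial $p$ of degree at most $s$ with $p(0)=1$. At the centre of a large enough box, $u_s$ equals $\operatorname{Re}\big(\zeta\,p(1+\dx^{-2}re^{i\theta})\big)$. Thus
\[
\|u_s\|_\infty\ge\max_{z\in V}|p(1+\dx^{-2}z)|,\qquad V=\{re^{\pm i\theta}:0\le r\le r_0\}.
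\]
Let $g_V$ be the Green function of the complement of $V$ with pole at infinity. Bernstein's lemma \cite[Section~5.5]{Ra95} states that $|q(z)|\le e^{sg_V(z)}\max_V|q|$ for every polynomial $q$ of degree at most $s$. Evaluating at $z=-\dx^2$ gives $\|u_s\|_\infty\ge\exp(-sg_V(-\dx^2))$.

The function $g_V$ is bounded and harmonic on the sector $\{|z|<r_0,\ |\arg(-z)|<\pi-\theta\}$, and it vanishes on the two straight sides. The map $z\mapsto(-z)^{\pi/(2\pi-2\theta)}$ takes this sector to a half disc. Schwarz reflection therefore gives $g_V(-\dx^2)\le C\dx^{\pi/(\pi-\theta)}$, as required.

It remains to exhibit attained angles. We may take $d=2$, by using functions that are constant in the other variables.

\smallskip
\emph{Part (a).}
For $N\ge5$, consider functions on $(\Z/N\Z)^2$ that are even in each variable, with the $\ell^2$ norm. Let $c_i=\cos(2\pi x_i/N)$, $\nu_N=4\sin^2(\pi/N)$ and
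\[
A_0=-(L_{e_1}+L_{e_2})/\nu_N,\qquad A_1=-c_1c_2(L_{e_1}-L_{e_2})/\nu_N .
\]
The self-adjoint operator $A_0$ has the eigenvalue $0$, the double eigenvalue $1$ with eigenvectors $c_1,c_2$, and otherwise eigenvalues at least $2$. Also $\|A_1w\|\le\|A_0w\|$. By a Neumann series, every eigenvalue $z$ of $A_0+\epsilon A_1$ satisfies $|z-z_0|\le|\epsilon|z_0$ for some eigenvalue $z_0$ of $A_0$. For complex $|\epsilon|<1/4$, exactly two eigenvalues $z_1,z_2$ therefore satisfy $|z-1|\le|\epsilon|$, and
\[
\varphi(\epsilon)=\big((z_1-1)^2+(z_2-1)^2\big)/\epsilon^2
\]
is analytic and bounded by $2$.

The compression of $A_1$ to the span of $c_1,c_2$ maps $c_1$ to $c_2/2$ and $c_2$ to $-c_1/2$. First-order perturbation of a semisimple eigenvalue \cite[Chapter~II]{Ka95} gives $z_{1,2}=1\pm i\epsilon/2+o(\epsilon)$, so $\varphi(0)=-1/2$. By the Schwarz lemma, $|\varphi(\epsilon)+1/2|\le10|\epsilon|$ for every $N$. For real $0<\epsilon\le1/40$ we get $\varphi(\epsilon)\le-1/4$. Hence $z_1,z_2$ are complex conjugates, with $\operatorname{Im}z_1\ge\epsilon/\sqrt8$ and $\arg z_1\ge\epsilon/3$.

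Fix $\epsilon_0\le1/40$ and $\theta=\epsilon_0/3$. By continuity, for each $N$ there is $\epsilon\in(0,\epsilon_0]$ with $\arg z_1=\theta$. Let $\bar a=(\lambda+\Lambda)/2$. As $r\to0$, choose $N$ so that $r/\nu_N\to\bar a$, and put
\[
a_{e_1}=\frac{r(1+\epsilon c_1c_2)}{\nu_N|z_1|},\qquad a_{e_2}=\frac{r(1-\epsilon c_1c_2)}{\nu_N|z_1|},\qquad a_e=0\ \text{ otherwise}.
\]
For small $\epsilon_0$ and $r_0$, the first two coefficients lie in $[\lambda,\Lambda]$. After translation and normalisation, the periodic eigenvector for $z_1$ satisfies \eqref{eq:eigen}.

\smallskip
\emph{Part (b).}
Fix any $\theta\in(0,\pi/2)$. Choose a smooth periodic function $f$ of mean zero with $|f'|\le3$, equal to $\pm1$ except on two transition intervals of length one per period. If the period is long enough, there is a smooth function $g$ of the same period with $g'\ge-1$ everywhere and $g'=1+3\tan\theta$ on the transition intervals. Put
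\[
U(y)=\exp\Big(iy_1+\int_0^{y_2}(f+ig)\Big).
\]
After translating $f$ and $g$, we have $|U|\le U(0)=1$. At a given point, the second derivative in the fixed direction $e=(\xi-g(y_2),1)$ satisfies
\[
\partial_e^2U/U=(f+i\xi)^2+f'+ig'.
\]
On the transition intervals, $\xi=0$ gives $f^2+f'+ig'$. Elsewhere, $\xi=f$ gives $i(2+g')$. Both values lie in the open sector $\Sigma=\{0<\arg z<\pi-\theta\}$. By openness, homogeneity in $e$ and periodicity, there are a finite set $E\subset\Z^2$, containing $e_1$ and $e_2$, and a compact set $\Sigma_0\subset\Sigma$, such that at each point some $e\in E$ has $\partial_e^2U/U\in\Sigma_0$. Since $\partial_{e_1}^2U/U=-1$, the number $e^{i(\pi-\theta)}$ is a combination of these two quotients, with coefficients in a compact subset of $(0,\infty)$.

Let $\phi(x)=U(\sqrt r\,x)$. As $r\to0$, the quotient $q_e=L_e\phi/(r\phi)$ differs from $\partial_e^2U/U$ by $o(1)$, uniformly in $x$. For small $\lambda$ and $r_0$, we can therefore solve
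\[
a\,q_{e_1}+a'q_e=e^{i(\pi-\theta)}-\lambda q_{e_2}
\]
at each grid point, with real $a,a'$ that are bounded and at least $\lambda$. These coefficients satisfy \eqref{eq:coeff} for some $\Lambda$, and they give $-\sum_ea_eL_e\phi=re^{-i\theta}\phi$. The complex conjugate of $\phi$ satisfies \eqref{eq:eigen}. Letting $\theta$ approach $\pi/2$ proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:near}]
Fix $p\in(1,2)$ with $2/p<\beta$. There are $\delta,\mu_0>0$, depending only on $p$, such that
\begin{equation}\label{eq:symbol}
|(1-z)^p+\mu z|\ge\delta\,(|1-z|^p+\mu)\qquad\text{for }|z|\le1,\ 0<\mu\le\mu_0 .
\end{equation}
Indeed, $|\arg(1-z)^p|\le p\pi/2$, so for $z$ near one the angle between the two terms stays away from $\pi$. Elsewhere, the first term dominates if $\mu_0$ is small.

Suppose first that $u_0-u_*\in\ell^2$, and let $\mathcal A=I-\frac{\lambda+\Lambda}2\sum_iD_{e_i}^2$. The operators $-D_{e_i}^2$ are nonnegative and commute. Thus \eqref{eq:elliptic} gives
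\[
G(u)=-\mathcal A(u-u_*)+\xi,\qquad\|\xi\|_2\le\epsilon\|\mathcal A(u-u_*)\|_2,\qquad\epsilon=d\,\frac{\Lambda-\lambda}{\Lambda+\lambda}.
\]
Assume that $\epsilon\le\delta/2$. With $\tau=\mu_0/\|\mathcal A\|_2$ and $\sum_i\omega_iz^i=(1-z)^{-p}$, define the stages
\[
u_k=u_0+\tau\sum_{i<k}\omega_{k-1-i}\,G(u_i),\qquad k<s .
\]
Let $g_k=\mathcal A(u_k-u_*)$ and $\xi_k=G(u_k)+g_k$. Continue the resulting linear recursion for $g_k$ with $\xi_k=0$ for $k\ge s$. The generating functions satisfy
\[
\big((1-z)^p+z\tau\mathcal A\big)\,\widehat g(z)=(1-z)^{p-1}g_0+z\tau\mathcal A\,\widehat\xi(z).
\]
The spectrum of $\tau\mathcal A$ lies in $[\tau,\mu_0]$, and $\int_\R|y|^{2p-2}(|y|^p+\tau)^{-2}\,dy=C\tau^{-1/p}$. By \eqref{eq:symbol} and Parseval's identity, $Y=(\sum_{k<s}\|g_k\|_2^2)^{1/2}$ satisfies
\[
Y\le C\tau^{-1/(2p)}\|g_0\|_2+(\epsilon/\delta)\,Y .
\]
For a suitable $s=O(\tau^{-1/p})=O(\dx^{-2/p})$, the average $\bar u$ of the stages therefore has
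\[
\|\mathcal A(\bar u-u_*)\|_2\le Y/\sqrt s\le\tfrac12\|g_0\|_2 .
\]

Repeat this cycle $J$ times, now from any bounded $u_0$. The output at a point $x$ depends only on the values of $u_0$ within $Js$ cells of $x$, so we may replace $u_0$ by $u_*$ elsewhere. The error at $x$ is then at most
\[
2^{-J}\|\mathcal A\|_2\,(2Js+1)^{d/2}\,\|u_0-u_*\|_\infty .
\]
Some $J=O(\log(2/\dx))$ makes the factor at most $1/2$, and then $Js=O(\dx^{-\beta})$.
\end{proof}

\end{document}
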